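# Empirical Likelihood Bandits: Asymptotic Optimality and Variance-Adaptive Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic bandit policies are commonly judged by four criteria: asymptotic optimality, minimax optimality, a finite-time guarantee no worse than that of UCB, and adaptation to the reward variances. Policies meeting several of them at once have relied on a parametric model, lost a logarithmic factor, or ignored the variances. We construct one anytime policy that meets all four for arbitrary reward distributions on $[0,1]$. It attains the nonparametric Burnetas–Katehakis constant on every instance. With $K$ arms whose variances sum to $V$, its regret after $T$ rounds is $O(\sqrt{VT}+K\log(eT/K))$, and both terms are necessary. The analysis rests on a maximal inequality for empirical likelihood that has no sample-size factor and remains valid slightly above the true mean. We also show that the nonparametric KL-UCB index is minimax optimal without switching to another index.

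## 1 Introduction

Bandit policies allocate traffic in online experiments, recommendation systems and adaptive trials. In these applications the rewards are usually known to be bounded, but their shapes are unknown and their variances may differ widely across arms. A policy should then learn efficiently on each fixed instance, remain safe on the hardest instances, and benefit from low noise without being told about it.

Each requirement has its own theory. The best regret on a fixed instance was identified by Lai and Robbins (1985) and Burnetas and Katehakis (1996). For bounded rewards it is attained by policies related to empirical likelihood (Honda and Takemura, 2010; Cappé et al., 2013; Riou and Honda, 2020). MOSS attains the worst-case order $\sqrt{KT}$ (Audibert and Bubeck, 2009), although it can be much worse than UCB (Auer et al., 2002) on particular instances. UCB-V adapts to the variances, with an extra factor $\sqrt{\log T}$ in the worst case (Audibert et al., 2009).

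Combining the guarantees is harder, because they call for different confidence levels. Asymptotic and minimax optimality were reconciled in parametric families by Ménard and Garivier (2017) and Jin et al. (2023), and for all bounded rewards by the KL-UCB-switch policy of Garivier et al. (2022). For unit-variance Gaussian rewards, Lattimore (2018) added the *sub-UCB* property and raised the extension to other noise models. Qin et al. (2023, 2025) added variance adaptation, with asymptotic optimality only in parametric families and a loss of $\sqrt{\log K}$ in the worst case. Can a single policy meet all four criteria for arbitrary bounded rewards, with no such loss?

We show that it can. One obstacle is calibration. The deviation inequality for empirical likelihood (EL) used by Garivier et al. (2022) has a factor $e(2n+1)$ at sample size $n$. The usual time-uniform bounds also have a polynomial factor (Agrawal et al., 2021; Orabona and Jun, 2024). Ming et al. (2026) removed the factor at a fixed sample size. We need a bound over a range of sample sizes, for a hypothesized mean that may be slightly too large. We prove such a bound and combine it with the exploration schedule $\log(T/t)$, introduced by Lattimore (2015) for a subgaussian index. We call the result the replayed empirical likelihood (REL) policy.

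Our contributions are threefold. First, REL is asymptotically optimal, minimax optimal, sub-UCB and variance adaptive for all rewards in $[0,1]$, and it needs neither the horizon nor the variances. To our knowledge, no earlier policy was shown to have even the first three properties in this model. Second, its worst-case bound removes the factor $\sqrt{\log T}$ of UCB-V and the factor $\sqrt{\log K}$ of Qin et al. (2023), and lower bounds show that its two terms have the right order. Third, we prove that the switch in the fixed-horizon KL-UCB-switch policy is unnecessary for minimax optimality.

Section 2 introduces the model, the criteria and the index. Section 3 presents REL and its guarantees, Section 4 compares them with earlier ones, and Section 5 concludes. The Supplementary Material contains the result on the unswitched index (Section A) and the remaining proofs (Section B).

**Notation.** The letter $C$ denotes a universal constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. We write $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$.

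## 2 Preliminaries

There are $K\ge2$ arms. We assume the following throughout.

1. The variables $X_{a,n}$, for $1\le a\le K$ and $n\ge1$, are independent, and the $n$th pull of arm $a$ returns $X_{a,n}$.
2. Each $X_{a,n}$ has an unknown distribution $\nu_a$ on $[0,1]$, with mean $\mu_a$ and variance $\sigma_a^2$.

For the analysis, let arm 1 be optimal. Put
$$
\mu^*=\mu_1,\qquad \Delta_a=\mu^*-\mu_a,\qquad V=\sum_a\sigma_a^2,\qquad \sigma_*^2=\max_{a:\Delta_a=0}\sigma_a^2 .
$$
Several arms may be optimal. We assume that some gap is positive, and let $\Delta_{\min}$ be the smallest positive gap. If $N_a(T)$ is the number of pulls of arm $a$ in $T$ rounds, the regret is $R_T=\sum_a\Delta_a\,\mathbb E N_a(T)$. Define
$$
\mathcal K(\nu,\theta)=\inf\{\mathrm{KL}(\nu,\nu'):\ \nu'\text{ is a distribution on }[0,1]\text{ with mean}>\theta\},
$$
with $\inf\emptyset=\infty$.

**Definition 1.** A policy has one of the following properties if the corresponding bound holds on every instance and, in (ii)–(iv), for every $T\ge K$.

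- (i) *Asymptotically optimal:* $\limsup_{T}R_T/\log T\le\sum_{a:\Delta_a>0}\Delta_a/\mathcal K(\nu_a,\mu^*)$.
- (ii) *Minimax optimal:* $R_T\lesssim\sqrt{KT}$.
- (iii) *Sub-UCB:* $R_T\lesssim\sum_{a:\Delta_a>0}(\Delta_a+\Delta_a^{-1}\log T)$.
- (iv) *Variance adaptive:* $R_T\lesssim\sqrt{VT}+K\log(eT/K)$.

The constant in (i) cannot be improved by a policy whose regret is subpolynomial on every instance (Burnetas and Katehakis, 1996). Qin et al. (2023) measure variance adaptation by $K\mu^*(1-\mu^*)$ in place of $V$. We obtain both versions.

Call $\lambda\ge0$ *feasible* for $\theta\in\mathbb R$ if $\lambda(1-\theta)\le1$. For observations $X_1,\dots,X_n\in[0,1]$ and feasible $\lambda$, let
$$
W_n(\lambda,\theta)=\prod_{i=1}^n\{1+\lambda(\theta-X_i)\}\ \ge 0 .
$$
For every distribution $\nu$ on $[0,1]$ and every $\theta\in(0,1)$, the duality formula of Honda and Takemura (2010) states that
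$$
\mathcal K(\nu,\theta)=\max_{0\le\lambda\le1/(1-\theta)}\mathbb E_\nu\log\{1+\lambda(\theta-X)\}. \tag{1}
$$
Thus $\max_\lambda\log W_n(\lambda,\theta)=n\mathcal K(\hat\nu_n,\theta)$, where $\hat\nu_n$ is the empirical distribution. This is the one-sided EL statistic (Owen, 1988) with the endpoint 1 added to the support. We use it with a cap on $\lambda$.

**Definition 2.** Let $L\ge2$. A sample *rejects $\theta$ at threshold $L$* if $W_n(\lambda,\theta)\ge e^L$ for some feasible $\lambda\le L$. Its *index* $U_n(L)$ is the smallest $\theta\in\mathbb R$ that it rejects, with $U_0(L)=+\infty$. For the sample $X_{a,1},\dots,X_{a,n}$ we write $U_{a,n}(L)$.

**Remark 1.** For fixed $\theta<1$, the cap is inactive once $L\ge1/(1-\theta)$, so it costs nothing asymptotically. The index may exceed 1. It can be computed by bisection in $\theta$ and concave maximization in $\lambda$.

**Remark 2.** The product $W_n$ is the wealth of a constant bet against the mean $\theta$ (Waudby-Smith and Ramdas, 2024; Orabona and Jun, 2024). Our supermartingale arguments use this standard interpretation.

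## 3 Empirical likelihood bandits

An optimistic policy loses reward by exploring poor arms and by underestimating the best one. The second loss is the difficult one. Section 3.1 supplies the deviation inequality, Section 3.2 uses it to control underestimation, and Section 3.3 derives the regret bounds.

### 3.1 Calibration slightly above the true mean

Consider i.i.d. observations in $[0,1]$ with mean $\mu$ and variance $v$. For real $m\ge1$, define a resolution and a window of sample sizes by
$$
r(m)=\max\Big\{\frac1m,\sqrt{\frac vm}\Big\},\qquad
I(m)=\begin{cases}[m/4,m],&mv>1,\\ [1,m],&mv\le1.\end{cases}
$$
The first result bounds the rejection probability when the hypothesized mean exceeds $\mu$ by a small fraction of the resolution.

**Theorem 1.** *Let $m\ge1$, $L\ge2$ and $0\le\eta\le r(m)/(8L)$. Then*
$$
\mathbb P\{X_1,\dots,X_n\text{ reject }\mu+\eta\text{ at threshold }L\text{ for some }n\in I(m)\}\le20L^2e^{-L}.
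$$

The right side depends on neither $m$ nor the distribution. Some restriction on the sample sizes is necessary, because the EL statistic obeys a law of the iterated logarithm (Ram and Ramdas, 2026).

### 3.2 The replayed empirical likelihood policy

Let $f(y)=2+y+10\log(1+y)$ for $y\ge0$. A *run with budget $B$* starts with all counts $n_a$ equal to zero. At each step $t=1,\dots,B$ it computes
$$
\ell_t=f\big(\log(B/t)\big),\qquad \Theta_t=\max_aU_{a,n_a}(\ell_t).
$$
It selects the first arm $a$ attaining the maximum, reads $X_{a,n_a+1}$, and increases $n_a$ by one.

**REL executes the runs with budgets $B=1,2,4,\dots$ in order. When a run asks for a reward that has already been observed, it is read from memory. Otherwise the arm is pulled.**

This is the usual doubling device, with observations retained. Each run is a function of the array $(X_{a,n})$ alone, and behaves as a fresh bandit policy on that array. A run reads $B$ distinct entries. Hence the first $T$ pulls occur in runs with $B<2T$, and the budgets of these runs sum to less than $4T$.

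The underestimation in a run is measured by its *shortfall*
$$
D_B=\max_{t\le B}(\mu^*-\Theta_t)_+\in[0,1].
$$
To bound it, define for $x>0$
$$
h_a(x)=\frac{\sigma_a^2+x}{x^2},\qquad
H(x)=\frac1x\sum_{a=1}^K\Big(1+\frac{\sigma_a^2}{\Delta_a+x}\Big),
$$
$$
w(x)=\max_{a:\Delta_a\le x/2}\sigma_a^2,\qquad
G(x)=\frac{w(x)+x}{x^2}+\sum_{a:\Delta_a>x/2}h_a(\Delta_a).
$$

**Theorem 2.** *For every $x\in(0,1]$, with sums over $B=1,2,4,\dots$,*
$$
\text{(a)}\ \ \sum_BB\,\mathbb P(D_B\ge x)\lesssim H(x),\qquad
\text{(b)}\ \ \sum_BB\,\mathbb P(D_B\ge x)\lesssim G(x)\log\Big(e+\frac{w(x)}x\Big).
$$

Part (a) is the central estimate. Applying Theorem 1 at $\eta=0$ to every window would cost a logarithmic factor. The proof instead shows that an optimal arm abandoned after few observations must already have rejected a value slightly above $\mu^*$ early in the run. The threshold was larger at that time, which makes the probabilities for the different windows geometrically summable. Part (b) accepts the logarithm, but charges all nearly optimal arms as if they were one arm.

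### 3.3 Regret guarantees

#### 3.3.1 Fixed instances

Theorem 2 shows that shortfalls of any fixed size have a bounded total cost. The leading term of the regret is therefore determined by (1).

**Theorem 3.** *For every instance and every suboptimal arm $a$, REL satisfies*
$$
\limsup_{T\to\infty}\frac{\mathbb EN_a(T)}{\log T}\le\frac1{\mathcal K(\nu_a,\mu^*)}.
$$

An asymptotic statement can hide large lower-order terms. The next bound holds at every horizon, including when optimal arms are tied.

**Theorem 4.** *For every instance and every $T\ge1$, REL satisfies*
$$
R_T\lesssim\log(eT)\Big\{\frac{\sigma_*^2}{\Delta_{\min}}+\sum_{a:\Delta_a>0}\Big(\frac{\sigma_a^2}{\Delta_a}+1\Big)\Big\}.
$$

Since all variances and gaps are at most 1, REL is sub-UCB.

#### 3.3.2 Worst-case instances

For small gaps we use a bound that stays finite as the gaps vanish.

**Theorem 5.** *For every instance and every $T\ge1$, REL satisfies*
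$$
R_T\lesssim\Gamma(T):=\int_0^1\min\{T,H(x)\}\,dx .
$$

**Corollary 1.** *For every instance and every $T\ge K$, REL satisfies*
$$
R_T\lesssim\sqrt{T\min\{V,\ K\mu^*(1-\mu^*)\}}+K\log(eT/K)\lesssim\sqrt{KT}.
$$

Thus Theorems 3–4 and Corollary 1 give all four properties in Definition 1. The last theorem explains the form of these bounds. Its proof uses standard changes of measure.

**Theorem 6.** *Fix $T\ge K\ge2$ and any policy.*

*(a) For any $s_1,\dots,s_K\in[0,1/2]$, some instance with $\sigma_a\le s_a$ for all $a$ has $R_T\ge\frac1{100}(T\sum_as_a^2)^{1/2}$.*

*Suppose in addition that $R_T\le C_0\sqrt{KT}$ on every instance, where $C_0\ge1$.*

*(b) Some instance with $V=0$ has $R_T\ge\frac{K-1}4\log_2\frac{\sqrt{T/K}}{32C_0}$.*

*(c) If $K=2$ and $T\ge512C_0^2$, some instance whose suboptimal arm is deterministic has $R_T\ge c\sqrt T$, where $c>0$ depends only on $C_0$.*

By (a), the term $\sqrt{VT}$ cannot be reduced even when bounds on the individual variances are supplied. By (b), every minimax optimal policy pays order $K\log(T/K)$ once $T/K$ is large. By (c), no minimax optimal policy satisfies Theorem 4 with the term $\sigma_*^2/\Delta_{\min}$ deleted.

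## 4 Comparison with earlier policies

The table lists proved guarantees, with universal constants omitted from the worst-case bounds.

| Policy | Asymptotically optimal for | Worst-case bound | Sub-UCB |
|---|---|---|---|
| UCB-V (Audibert et al., 2009) | not shown | $\sqrt{VT\log T}+K\log T$ | yes |
| AdaUCB (Lattimore, 2018) | unit-variance Gaussian rewards | $\sqrt{KT}$ | yes |
| KL-MS (Qin et al., 2023) | Bernoulli rewards | $\sqrt{\mu^*(1-\mu^*)KT\log K}+K\log T$ | yes |
| KL-UCB-switch (Garivier et al., 2022) | all rewards in $[0,1]$ | $\sqrt{KT}$ | not shown |
| REL | all rewards in $[0,1]$ | $\sqrt{T\min\{V,K\mu^*(1-\mu^*)\}}+K\log(eT/K)$ | yes |

For example, suppose that $\mu^*=1/2$, that one arm has constant variance, and that the others have variance $O(1/K)$. Then $V=O(1)$, and REL has regret $O(\sqrt T)$ for $T\ge K^2\log^2K$. The other worst-case bounds in the table are of order at least $\sqrt{T\log T}$ or $\sqrt{KT}$.

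## 5 Conclusion

For bounded rewards, one anytime policy can be asymptotically optimal, minimax optimal, sub-UCB and variance adaptive. The EL index adapts to each reward distribution, and the schedule $\log(B/t)$ adapts the confidence level to the total difficulty of the instance. Calibration slightly above the true mean connects the two without a logarithmic loss.

Two questions remain. First, our results are theoretical and the constants, including the coefficient 10 in $f$, have not been optimized. The best second-order term compatible with all four criteria is not determined here. Second, the proofs use boundedness, so unbounded exponential families and heavy-tailed models are not covered.

---

# Supplementary Material

We use two elementary facts repeatedly. The first is Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $c$ with probability at most $1/c$. The second follows from $\log(1+z)\le z$ and concavity in $\lambda$. For feasible $\lambda$ and $0<\lambda'\le\lambda$,
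$$
\log W_n(\lambda,\theta)\le\lambda\sum_{i=1}^n(\theta-X_i),\qquad
\log W_n(\lambda',\theta)\ge\frac{\lambda'}\lambda\log W_n(\lambda,\theta). \tag{2}
$$

## A Extension to the unswitched KL-UCB index

Fix $T\ge K$ and put $\kappa=T/K$. The fixed-horizon policy of Garivier et al. (2022) starts with the uncapped index
$$
\widetilde U_{a,n}=\sup\{\theta\in[0,1]:\ n\mathcal K(\hat\nu_{a,n},\theta)\le\log_+(\kappa/n)\}
$$
and replaces it with the MOSS index when $n$ is large. The following result shows that the minimax guarantee holds without this replacement.

**Theorem A.1.** *The policy that pulls each arm once and thereafter pulls an arm with the largest index $\widetilde U$ has $R_T\lesssim\sqrt{KT}$.*

**Proof.** Let $D=\sup_{n\ge1}(\mu^*-\widetilde U_{1,n})_+$. Suppose that $D>x>0$, and put $\theta=\mu^*-x\in(0,1)$. By (1), the sample of arm 1 satisfies $\log W_n(\lambda,\theta)>\log_+(\kappa/n)$ for some $n$ and some feasible $\lambda$. We use $e^z\ge z^{3/4}$ for $z\ge0$.

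Suppose first that $\lambda\le x$. By Hoeffding's lemma, $\exp\{4x\sum_{i\le n}(\theta-X_{1,i})+2nx^2\}$ is a supermartingale. By (2), it reaches
$$
(\kappa/n)^{3/4}(nx^2)^{3/4}=(\kappa x^2)^{3/4}.
$$
If $\lambda>x$, put $\lambda_k=(4/3)^kx$ and choose $k\ge0$ with $\lambda_k\le\lambda<\lambda_{k+1}$. By (2), the supermartingale $W_n(\lambda_k,\theta)e^{n\lambda_kx}$ reaches $(\kappa\lambda_kx)^{3/4}$. Ville's inequality and a union bound over the feasible $\lambda_k$ give
$$
\mathbb P(D>x)\le(\kappa x^2)^{-3/4}\Big\{1+\sum_{k\ge0}(3/4)^{3k/4}\Big\}\le7(\kappa x^2)^{-3/4}.
$$
Hence $\mathbb ED\le15/\sqrt\kappa$.

The rest is the argument of Audibert and Bubeck (2009). Arms with $\Delta_a\le\max(2D,\kappa^{-1/2})$ contribute at most $31T/\sqrt\kappa$ to the regret. After its first pull, any other arm is pulled only when $\widetilde U_{a,n}>\mu_a+\Delta_a/2$.

By Pinsker's inequality, $\widetilde U_{a,n}$ exceeds the sample mean by at most $\{\log_+(\kappa/n)/(2n)\}^{1/2}$. This is at most $\Delta_a/4$ for $n\ge8\{1+\log(\kappa\Delta_a^2)\}/\Delta_a^2$. For such $n$, Hoeffding's inequality gives $\mathbb P(\widetilde U_{a,n}>\mu_a+\Delta_a/2)\le e^{-n\Delta_a^2/8}$. Each such arm therefore contributes at most
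$$
1+C\{1+\log(\kappa\Delta_a^2)\}/\Delta_a\lesssim\sqrt\kappa .
$$
Summing over the arms proves the theorem. ∎

## B Technical proofs

### B.1 Basic properties of the index

**Lemma 1.** *A sample that rejects $\theta$ at threshold $L$ has sample mean below $\theta$. It also rejects every $\theta'\ge\theta$ at every threshold $L'\in[2,L]$. The index is well defined, and $U_n(L)\le\theta$ if and only if the sample rejects $\theta$ at threshold $L$.*

**Proof.** The first claim follows from (2). If $\lambda$ witnesses the rejection, then $\lambda'=\lambda L'/L\le L'$ is feasible for $\theta'$. By (2),
$$
\log W_n(\lambda',\theta')\ge\log W_n(\lambda',\theta)\ge L'.
$$
For $n\ge1$, the rejected values therefore form a half-line, which is nonempty and bounded below. It is closed by continuity of $W_n$ and compactness of $[0,L]$. For $n=0$, nothing is rejected. ∎

### B.2 Related lemmas

For $x\in(0,2]$ and $L\ge2$, let $M_a(x,L)$ be the number of $n\ge0$ for which $X_{a,1},\dots,X_{a,n}$ do not reject $\mu_a+x$ at threshold $L$.

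**Lemma 2.** *For $z\ge0$,*
$$
\mathbb P\{M_a(x,L)>17h_a(x)(L+z)\}\le e^{-z}.
$$
*In particular, $\mathbb EM_a(x,L)\le17h_a(x)(L+1)$.*

**Proof.** Write $h=h_a(x)\ge1/2$ and $Y=\mu_a+x-X_{a,1}$. Take $\lambda=x/\{8(\sigma_a^2+x)\}\le1/8$, which is feasible and below the cap. We have $\mathbb EY=x$ and $\mathbb EY^2\le2(\sigma_a^2+x)$. Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$,
$$
\mathbb E(1+\lambda Y)^{-1}\le1-\lambda x+4\lambda^2(\sigma_a^2+x)=1-\frac1{16h}.
$$
Thus $e^{n/(16h)}/W_n(\lambda,\mu_a+x)$ is a supermartingale. If $M_a(x,L)>17h(L+z)$, then rejection fails at some $n\ge16h(L+z)$, because $hL\ge1$. At that $n$ the supermartingale exceeds $e^z$. Apply Ville's inequality. ∎

In a run with budget $B$, let $\tau(\eta)$ be the first step with $\Theta_t\le\mu^*+\eta$, or $B+1$ if there is none.

**Lemma 3.** *Let $\eta\in[0,1]$, let $\mathcal A$ be a set of arms with $\Delta_a+\eta>0$, and let $Q\ge\sum_{a\in\mathcal A}h_a(\Delta_a+\eta)$. Suppose that $0<s\le B$ and $f(\log(B/s))\le2L$. With probability at least $1-2e^{-L}$, at most $s+68QL$ steps before $\tau(\eta)$ select an arm in $\mathcal A$.*

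**Proof.** We may assume that $\mathcal A$ is nonempty. If $s<t<\tau(\eta)$, the selected arm does not reject $\mu^*+\eta$ at threshold $\ell_t\le2L$. By Lemma 1, it does not reject it at threshold $2L$ either. The number of steps in question is therefore at most
$$
s+\sum_{a\in\mathcal A}M_a(\Delta_a+\eta,2L).
$$
By Lemma 2, the summand for arm $a$ is at most $17h_a(\Delta_a+\eta)(2L+\xi_a)$, where $\xi_a\ge0$ and $\mathbb Ee^{\xi_a/2}\le2$. Let $\bar\xi$ be the average of the $\xi_a$ with weights proportional to $h_a(\Delta_a+\eta)$. Jensen's inequality gives $\mathbb Ee^{\bar\xi/2}\le2$, so $\mathbb P(\bar\xi>2L)\le2e^{-L}$. When $\bar\xi\le2L$, the sum is at most $68QL$. ∎

**Lemma 4.** *Let $\mathcal S$ be a set of arms with variances at most $w$, and let $x,m>0$. Consider the event that, at some point in a run, at least $m$ rewards have been read from $\mathcal S$ and every $a\in\mathcal S$ has sample mean at most $\mu_a-x$. Its probability is at most $\exp[-mx^2/\{4(w+x)\}]$.*

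**Proof.** Let $n$ count the rewards read so far from $\mathcal S$, and let $Z$ be the sum of $\mu_a-X_{a,i}$ over these rewards. Take $\lambda=x/\{2(w+x)\}\le1/2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp(\lambda Z-n\lambda^2w)$ is a supermartingale along the run. On the stated event $Z\ge nx$, so it reaches $e^{m\lambda x/2}$. ∎

### B.3 Proofs of the results in Section 3

**Proof of Theorem 1.** Put $\theta=\mu+\eta$ and
$$
b=\frac1{m\,r(m)}=\min\{1,(mv)^{-1/2}\},\qquad\bar\lambda=8bL,
$$
with $b=1$ if $v=0$. Then $mb^2v\le1$, $m\bar\lambda\eta\le1$ and $\eta\le1/16$. Suppose that $W_n(\lambda,\theta)\ge e^L$ for some $n\in I(m)$ and some feasible $\lambda\le L$. There are three cases.

*Case 1: $\lambda\le b$.* By (2), $b\sum_{i\le n}(\mu-X_i)\ge L-bm\eta\ge L-1$. The supermartingale
$$
\exp\Big\{b\sum_{i\le n}(\mu-X_i)-nb^2v\Big\}
$$
thus reaches $e^{L-2}$. This has probability at most $e^{2-L}$.

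*Case 2: $b<\lambda\le\bar\lambda$.* Let $\lambda_k=be^{k/L}$ for integers $0\le k\le L\log(8L)$, and take the largest $\lambda_k\le\lambda$. It is feasible, and (2) gives
$$
\log W_n(\lambda_k,\theta)\ge Le^{-1/L}\ge L-1 .
$$
The supermartingale $W_n(\lambda_k,\theta)e^{-n\lambda_k\eta}$ thus reaches $e^{L-2}$. A union bound over the feasible grid points gives probability at most $\{1+L\log(8L)\}e^{2-L}$.

*Case 3: $\lambda>\bar\lambda$.* Here $\bar\lambda$ is feasible and $\bar\lambda<L$. Hence $b<1$, $mb^2v=1$ and $n\ge m/4$. By (2), $W_n(\bar\lambda,\theta)\ge1$.

The variable $Z=\bar\lambda(\theta-X_1)$ lies in $[-1,17L/16]$, so $(1+\sqrt{1+Z})^2\le4+2Z\le5L$. Consequently,
$$
\sqrt{1+Z}=1+\frac Z2-\frac{Z^2}{2(1+\sqrt{1+Z})^2}\le1+\frac Z2-\frac{Z^2}{10L}.
$$
We have $\mathbb EZ\le1/m$ and $\mathbb EZ^2\ge\bar\lambda^2v=64L^2/m$. Since $L\ge2$, it follows that $\mathbb E\sqrt{1+Z}\le e^{-6L/m}$. The supermartingale $W_n(\bar\lambda,\theta)^{1/2}e^{6Ln/m}$ thus reaches $e^{3L/2}$, which has probability at most $e^{-L}$.

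The three probabilities sum to at most $\{3+L\log(8L)\}e^{2-L}\le20L^2e^{-L}$. ∎

**Proof of Theorem 2.** In part (a), put $Q_0=H(x)$ and $J=1$. In part (b), put $Q_0=G(x)$ and $J=\log(e+w(x)/x)$. We show that, for a universal constant $u_0$,
$$
\mathbb P(D_B\ge x)\lesssim Je^{-u}u^{-2}\qquad\text{whenever }u:=\log(B/Q_0)\ge u_0. \tag{3}
$$
This suffices. The budgets with $u<u_0$ sum to at most $2e^{u_0}Q_0$. Each remaining budget contributes at most $CJQ_0u^{-2}$, and consecutive values of $u$ differ by $\log2$.

On the event $\{D_B\ge x\}$ we have $\tau(-x)\le B$. By Lemma 1, every arm has sample mean below $\mu^*-x$ at the start of step $\tau(-x)$.

*Part (a).* The function $yH(y)$ is nonincreasing and $y^2H(y)$ is nondecreasing. Thus, for $c\ge1$,
$$
H(cy)\le H(y)/c,\qquad H(y/c)\le c^2H(y). \tag{4}
$$
Let $v=\sigma_1^2$, and let $r$ and $I$ refer to arm 1. Define
$$
L_i=u+4\log u+\frac i2,\qquad m_i=4^{-i}\cdot\frac{4L_0(v+x)}{x^2},\qquad\eta_i=\frac{r(m_i)}{8L_i}.
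$$
Let $\mathcal I=\{i\ge0:m_i\ge1\}$, a finite set containing 0. Since $r(m/4)\ge2r(m)$ and $L_{i+1}\le2L_i$, the sequence $\eta_i$ is nondecreasing. Also $\eta_i\le1$ for $i\in\mathcal I$.

Considering $v\le x$ and $v>x$ separately gives $r(m_0)\ge x/(8L_0)$. Hence $\eta_i\ge2^ix/(64L_i^2)$, and (4) gives
$$
1\le H(\eta_i)\le64^2L_i^4\,2^{-i}Q_0\qquad(i\in\mathcal I). \tag{5}
$$

*Step 1: the value $\mu^*+\eta_i$ is reached while the threshold is still large.* Apply Lemma 3 to all arms, with $\eta=\eta_i$, $Q=H(\eta_i)$, $s=2^{-i}Q_0$ and $L=L_i$. Its hypotheses hold because $\sum_ah_a(\Delta_a+\eta)\le H(\eta)$ and, for large $u_0$,
$$
f(u+i\log2)\le1.4(u+i\log2)\le2L_i .
$$
By (5), outside an event of probability $2e^{-L_i}$ we have $\tau(\eta_i)\le CL_i^52^{-i}Q_0$. For large $u_0$ we have $L_i\le2(u+i)$, and therefore
$$
\log\frac B{\tau(\eta_i)}\ge u+i\log2-5\log(u+i)-C\ge\frac{u+i}2 .
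$$
Substituting into $f$, and enlarging $u_0$ once more, we obtain
$$
\ell_{\tau(\eta_i)}\ge u+i\log2+5\log(u+i)-C\ge L_i . \tag{6}
$$

*Step 2: a shortfall forces a rejection in one window.* Suppose that $D_B\ge x$. Let $n_i$ be the count of arm 1 at the start of step $\tau(\eta_i)\le\tau(-x)$. These counts are nonincreasing in $i$. They are at least 1, because the index of arm 1 is finite at those steps. By Lemma 4 with $\mathcal S=\{1\}$, we have $n_0\le m_0$ outside an event of probability $e^{-L_0}$.

Take the largest $i\in\mathcal I$ with $n_i\le m_i$. If $i+1\in\mathcal I$, then $n_i\ge n_{i+1}>m_{i+1}$. Otherwise $n_i\ge1>m_{i+1}$. In both cases $n_i\in I(m_i)$.

At step $\tau(\eta_i)$, the index of arm 1 is at most $\mu^*+\eta_i$. If (6) holds, Lemma 1 shows that its first $n_i$ rewards reject $\mu^*+\eta_i$ at threshold $L_i$. This is the event in Theorem 1 with the deterministic parameters $(m_i,L_i,\eta_i)$. A union bound now gives
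$$
\mathbb P(D_B\ge x)\le e^{-L_0}+\sum_{i\ge0}(2+20L_i^2)e^{-L_i}\lesssim L_0^2e^{-L_0}\lesssim e^{-u}u^{-2}.
$$

*Part (b).* Put
$$
\mathcal S=\{a:\Delta_a\le x/2\},\qquad w=w(x),\qquad L=u+5\log u,\qquad m=\frac{16L(w+x)}{x^2}.
$$
Suppose that $D_B\ge x$. At step $\tau(-x)$, each $a\in\mathcal S$ has sample mean below $\mu_a-x/2$. By Lemma 4, outside an event of probability $e^{-L}$, fewer than $m$ rewards have been read from $\mathcal S$ by then.

Apply Lemma 3 to the complement of $\mathcal S$, with $\eta=0$ and $Q=s=Q_0$. Outside a further event of probability $2e^{-L}$,
$$
\tau(0)\le1+m+Q_0+68Q_0L\le86LQ_0 .
$$
For large $u_0$, this gives $\ell_{\tau(0)}\ge f(u-\log(86L))\ge L$. Hence arm 1 rejects $\mu^*$ at threshold $L$ with some sample size in $[1,m]$.

Cover $[1,m]$ by the windows $I(4^{-j}m)$ of arm 1, stopping at the first $j\ge0$ with $4^{-j}m\sigma_1^2\le1$. Every $4^{-j}m$ used is at least 1, because $\sigma_1^2\le1/4$. The number of windows is at most $C\log(e+mw)\lesssim LJ$. Theorem 1 with $\eta=0$ gives
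$$
\mathbb P(D_B\ge x)\lesssim JL^3e^{-L}\lesssim Je^{-u}u^{-2}.
$$
This proves (3) in both parts. ∎

The next three proofs attribute each pull to the run and step that requested it. When a run causes a pull of arm $a$, its count $n_a$ equals the number of earlier pulls of that arm. **Distinct pulls of an arm therefore have distinct counts, even when they belong to different runs.** As in Audibert and Bubeck (2009), we separate the pulls according to the size of the shortfall.

**Proof of Theorem 3.** Fix $0<d<\mathcal K(\nu_a,\mu^*)$. There exist $\lambda,\varepsilon>0$ such that
$$
\lambda(1-\mu^*+\varepsilon)<1,\qquad\mathbb E\log\{1+\lambda(\mu^*-\varepsilon-X_{a,1})\}>d .
$$
For $\mu^*<1$, this follows from (1), concavity in $\lambda$ and continuity in $\varepsilon$. For $\mu^*=1$, first take $\lambda$ large, using $\mathbb P(X_{a,1}<1)>0$, and then take $\varepsilon$ small.

Let $L=f(\log2T)$, with $T$ large enough that $L\ge\lambda$. If a run with $B<2T$ and $D_B<\varepsilon$ selects arm $a$, that arm does not reject $\mu^*-\varepsilon$ at threshold $L$. With $W_n$ computed from arm $a$, we obtain
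$$
\mathbb EN_a(T)\le\sum_BB\,\mathbb P(D_B\ge\varepsilon)+\sum_{n\ge0}\mathbb P\{\log W_n(\lambda,\mu^*-\varepsilon)<L\}.
$$
The first sum is finite by Theorem 2. In the second, $\log W_n$ is a sum of bounded i.i.d. variables with mean above $d$. By Hoeffding's inequality, the terms with $n\ge L/d$ have a sum bounded independently of $T$. Thus $\mathbb EN_a(T)\le L/d+O(1)$. Divide by $\log T$, let $T\to\infty$, and let $d\uparrow\mathcal K(\nu_a,\mu^*)$. ∎

**Proof of Theorem 4.** Arms with gaps below $1/T$ contribute at most 1. Every other suboptimal arm has gap at least $\delta=\max(\Delta_{\min},1/T)$.

The pulls of arm $a$ made in runs with $D_B<\Delta_a/2$ number at most $M_a(\Delta_a/2,f(\log2T))$. By Lemma 2, their expected cost is at most $C(\sigma_a^2/\Delta_a+1)\log(eT)$.

The remaining pulls cost at most
$$
\sum_B2BD_B\mathbf 1\{D_B\ge\delta/2\}\le4\int_{\delta/4}^1\sum_BB\,\mathbf 1\{D_B\ge x\}\,dx .
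$$
For $x\ge\delta/4$ we have $w(x)/x\le T$. Considering $w(x)\le x$ and $w(x)>x$ separately gives
$$
G(x)\log\Big(e+\frac{w(x)}x\Big)\lesssim\frac1x+\log(eT)\Big\{\frac{w(x)}{x^2}+\sum_{a:\Delta_a>x/2}h_a(\Delta_a)\Big\}.
$$
We integrate each term over $[\delta/4,1]$. The integral of $1/x$ is at most $\log(4T)$. The integral of the last sum is at most $2\sum_{\Delta_a>0}(\sigma_a^2/\Delta_a+1)$. Finally, $w(x)\le\sigma_*^2+\sum_{0<\Delta_a\le x/2}\sigma_a^2$, so
$$
\int_{\delta/4}^1\frac{w(x)}{x^2}\,dx\le\frac{4\sigma_*^2}{\Delta_{\min}}+\sum_{a:\Delta_a>0}\frac{\sigma_a^2}{2\Delta_a}.
$$
Theorem 2(b) now gives the result. ∎

**Proof of Theorem 5.** Consider a pull of a suboptimal arm $a$, made at step $t$ of a run with budget $B<2T$. It is of at least one of three types.

*Type 1: $D_B\ge\Delta_a/2$.* These pulls cost at most $\sum_{B<2T}2BD_B$. By Theorem 2(a), the expected cost is at most
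$$
2\int_0^1\min\{4T,CH(x)\}\,dx\lesssim\Gamma(T).
$$

*Type 2: $t\le BH(\Delta_a)/T$.* Since $H$ is decreasing, a run contains at most $(B/T)\min\{T,H(x)\}$ such pulls with gap above $x$. Integrating over $x$ and summing over $B<2T$ bounds their cost by $4\Gamma(T)$.

*Type 3: $D_B<\Delta_a/2$ and $t>BH(\Delta_a)/T$.* Let $\varepsilon>0$ solve $H(\varepsilon)=T$. Since $t\le B$, a pull of this type has $H(\Delta_a)<T$, so $\Delta_a>\varepsilon$. By (4),
$$
\frac Bt<\frac{T}{H(\Delta_a)}\le\Big(\frac{\Delta_a}\varepsilon\Big)^2 .
$$
The number of such pulls of arm $a$ is therefore at most $M_a\big(\Delta_a/2,\,f(2\log(\Delta_a/\varepsilon))\big)$. By Lemma 2, their expected cost is at most
$$
C\Big(1+\frac{\sigma_a^2}{\Delta_a}\Big)\log\frac{2\Delta_a}\varepsilon
\lesssim\int_{\varepsilon/2}^{\Delta_a}\frac1x\Big(1+\frac{\sigma_a^2}{\Delta_a+x}\Big)dx .
$$
If any arm has $\Delta_a>\varepsilon$, summing over such arms gives at most $C\int_{\varepsilon/2}^1H(x)\,dx$. By (4), $H(x)\le4T$ for $x\ge\varepsilon/2$, so this integral is at most $4\Gamma(T)$. ∎

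**Proof of Corollary 1.** We have $H(x)\le V/x^2+K/x$. Moreover,
$$
\sigma_a^2\le\mu_a(1-\mu_a)\le\mu^*(1-\mu^*)+\Delta_a ,
$$
so $H(x)\le K\mu^*(1-\mu^*)/x^2+2K/x$. With $V'=\min\{V,K\mu^*(1-\mu^*)\}$, it follows that
$$
\Gamma(T)\le\int_0^\infty\min\Big\{T,\frac{V'}{x^2}\Big\}dx+2\int_0^1\min\Big\{T,\frac Kx\Big\}dx=2\sqrt{V'T}+2K\log\frac{eT}K .
$$
The last inequality of the corollary follows from $V'\le K/4$ and $\log(ey)\le2\sqrt y$ for $y\ge1$. ∎

**Proof of Theorem 6.** Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $T$ rounds under two instances that differ only in arm $a$. Their divergence is $k=\mathbb EN_a(T)\,\mathrm{KL}(\nu_a,\nu_a')$. For every event $E$, the Bretagnolle–Huber and data-processing inequalities give
$$
\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-k},\qquad k\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2 ; \tag{7}
$$
see Lattimore and Szepesvári (2020, Chapters 14–15).

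(a) Let $S=\sum_as_a^2$, which we may assume positive, and put $\Delta=\sqrt{S/T}/8$. Let $b$ minimize $s_b$, and let $\mathcal A=\{a\ne b:s_a\ge4\Delta\}$. Then
$$
\sum_{a\in\mathcal A}s_a^2\ge S-S/2-16K\Delta^2\ge S/4 .
$$
In the first instance, arm $b$ always returns $1/2+\Delta$, and each other arm $a$ is uniform on $\{1/2-s_a,1/2+s_a\}$. Some $a\in\mathcal A$ has $\mathbb EN_a(T)\le4Ts_a^2/S$.

Reweight the two points of this arm so that its mean is $1/2+2\Delta$. Its variance does not increase, and
$$
\mathrm{KL}(\nu_a,\nu_a')=-\tfrac12\log(1-4\Delta^2/s_a^2)\le4\Delta^2/s_a^2 .
$$
Thus $k\le1/4$. By (7) with $E=\{N_b(T)\le T/2\}$, the two regrets sum to at least $T\Delta e^{-1/4}/4\ge\sqrt{ST}/50$.

(b) Let arm 1 always return $1/4$, and let all other arms return 0. For any $a\ne1$, replace arm $a$ by a Bernoulli$(1/2)$ arm. Then $k=\mathbb EN_a(T)\log2$. By (7) with $E=\{N_1(T)\le T/2\}$,
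$$
2C_0\sqrt{KT}\ge\frac T{16}\,2^{-\mathbb EN_a(T)} .
$$
Solve for $\mathbb EN_a(T)$, multiply by the gap $1/4$, and sum over $a\ne1$.

(c) Put $\Delta=4C_0\sqrt{2/T}\le1/4$. Let the second arm always return $1/2$. Let the first be Bernoulli$(1/2-\Delta)$ under $\mathbb P$ and Bernoulli$(1/2+\Delta)$ under $\mathbb P'$.

The assumed regret bound gives $\mathbb EN_1(T)\le T/4$, so $E=\{N_1(T)\le T/2\}$ has $\mathbb P(E)\ge1/2$. Also $k\le(T/4)\cdot16\Delta^2=128C_0^2$. By (7), $\mathbb P'(E)\ge\frac14e^{-256C_0^2}$. Under $\mathbb P'$ the deterministic arm is suboptimal, and the regret is at least $\frac12T\Delta\,\mathbb P'(E)\ge c\sqrt T$. ∎
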